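# ON THE RATE OF SURJECTION OF SYSTEMS OF CONVEX INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short direct proofs of Ioffe's results on the rate of surjection of a system of lower semicontinuous convex inequalities and a bounded linear equation in Banach spaces. The proofs use only separation of convex sets, Ekeland's principle and the Banach–Alaoglu theorem. Ioffe's lower estimate, as stated in his preprint, can fail when the nominal solution is a strong Slater point and the equation takes values in an infinite dimensional space. We give a counterexample and prove an exact formula that also covers this case.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, $A\colon X\to Y$ a bounded linear operator, and $(\varphi_t)_{t\in T}$ a nonempty family of proper convex lower semicontinuous functions on $X$. We consider the system

$$\varphi_t(x)\le p_t\quad (t\in T),\qquad Ax=y, \tag{1}$$

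whose right-hand side $(p,y)$ varies in $\ell_\infty(T)\times Y$ with the norm $\max\{\|p\|,\|y\|\}$. Put

$$\Phi(x)=\sup_{t\in T}\varphi_t(x),\qquad F(x)=\{p\in\ell_\infty(T):\ \varphi_t(x)\le p_t\ \ \forall t\},\qquad G(x)=F(x)\times\{Ax\}.$$

Throughout, $\overline x$ solves (1) for the nominal parameter $(\mathbf 0,\overline y)$, so that $\Phi(\overline x)\le0$ and $A\overline x=\overline y$. Lipschitz stability of solutions near $\overline x$ is measured by the rates of surjection of $F$ and $G$. The two main theorems of Ioffe [8], which we quote from the preprint version, concern the following problems.

(**P1**) *Find the rate of surjection of $F$.* By [8, Theorem 12] it is $d(0,\partial\Phi(\overline x))$ if $\Phi(\overline x)=0$, and it is infinite if $\Phi(\overline x)<0$.

(**P2**) *Find the rate of surjection of $G$.* Here [8, Theorem 16] states an upper estimate in terms of subdifferentials and a lower estimate in terms of $\varepsilon$-subdifferentials, both exact if $\dim Y<\infty$.

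The proofs in [8] take place in the dual of $\ell_\infty(T)$. They rest on the Ioffe–Sekiguchi formula for mappings with convex graphs and on the theory of perfect regularity [10]. They also need a description of the normal cone to the graph of $F$, and Sion's minimax theorem to return from $\ell_\infty(T)^*$ to $\Phi$. Cánovas, López, Mordukhovich and Parra [3, 4] treat (P1) by linearization, an extended Farkas lemma and coderivatives, assuming bounded coefficients or a reflexive space. Mordukhovich and Nghia [11] obtain exact regularity bounds for convex multifunctions through minimization of differences of convex functions, and apply them to infinite systems with equalities.

The purpose of this paper is to show that this machinery is not needed. If the supremum over $t$ is taken before any duality argument, the multiplier of all the inequalities together is a single number. Then (P1) takes one convex combination and one separation (Theorem 1). For (P2), one application of Ekeland's principle and one separation give an exact formula, and weak$^*$ compactness removes the $\varepsilon$ when $\dim Y<\infty$ (Theorems 2 and 3). Both arguments start from the definition of the rate of surjection. Neither uses the Robinson–Ursescu theorem, a regularity criterion, or a rule for the subdifferential of a supremum. The uniform boundedness assumption of [8] is not needed either.

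We prove all assertions of the two theorems of [8], with one necessary exception. If $\Phi(\overline x)<0$ and $\dim Y=\infty$, the lower estimate stated there is false in general (Example 4). Theorem 2 gives the correct value in that case too.

The devices we use are classical. Moving a point towards a Slater point is Robinson's argument [12]. Applying Ekeland's principle to the residual of a system goes back to Ioffe [6]; see Azé and Corvellec [1] for linear inequalities. The central role of $\Phi$ and of constant perturbations is the main message of [8], with a finite dimensional precedent in [2]. The formula of Theorem 2 is of the same type as those in [10, 11], and we claim no priority for it. Our contribution is the short derivation and the counterexample.

## 2. Preliminaries.

1\. **Rate of surjection.** We write $B(x,s)$ for the closed ball and $\mathbf 1$ for the element of $\ell_\infty(T)$ with all components equal to one. Let $H$ be a set-valued mapping between normed spaces, and let $\overline w\in H(\overline x)$. Call a number $r>0$ *admissible* if there is an $\varepsilon>0$ such that

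$$B(w,rs)\subset H(B(x,s))\quad\text{whenever}\quad w\in H(x),\ \ \|x-\overline x\|\le\varepsilon,\ \ \|w-\overline w\|\le\varepsilon,\ \ 0<s<\varepsilon. \tag{2}$$

The *rate of surjection* $\operatorname{sur}H(\overline x|\overline w)$ is the supremum of the admissible numbers. Its reciprocal is the Lipschitz modulus $\operatorname{lip}H^{-1}(\overline w|\overline x)$ of the inverse mapping (see [7] or [9, Proposition 2.2]). We use this standard fact only to restate the result of Theorem 1. For nonnegative quantities our conventions are $\sup\emptyset=0$, $\inf\emptyset=\infty$, $1/0=\infty$ and $1/\infty=0$.

2\. **Subdifferentials.** For $\varepsilon\ge0$ and a convex function $f$ finite at $\overline x$, the set $\partial_\varepsilon f(\overline x)$ consists of the $x^*\in X^*$ such that $\langle x^*,x-\overline x\rangle\le f(x)-f(\overline x)+\varepsilon$ for all $x$. We write $\partial f=\partial_0f$. As in [8], $0\cdot\Phi$ is the function equal to zero on $\operatorname{dom}\Phi$ and to $+\infty$ elsewhere.

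3\. **Two classical tools.** Besides the Banach–Alaoglu theorem we need the following.

*Separation theorem.* If $U$ and $C$ are disjoint nonempty convex sets in a normed space and $U$ is open, there is a continuous linear functional $l$ with $l(u)<\inf_C l$ for all $u\in U$. In particular, if every point of $C$ has norm at least $\rho>0$, then $l\ge\rho$ on $C$ for some $l$ of norm one.

*Ekeland's principle* [5]. Let $f\colon X\to[0,\infty]$ be lower semicontinuous on a Banach space, let $r,s>0$, and let $f(x_0)\le rs$. Then there is a $u\in B(x_0,s)$ such that $f(u)\le f(x_0)$ and

$$f(u)\le f(x)+r\|x-u\|,\qquad\forall x\in X. \tag{3}$$

## 3. Systems of convex inequalities.

In this section there is no equation, and $\mathcal S=F^{-1}$ is the solution mapping. Completeness and lower semicontinuity play no role here.

**Theorem 1** (cf. [8, Theorem 12]). *Let $(\varphi_t)_{t\in T}$ be a nonempty family of proper convex functions on a normed space $X$, and let $\Phi(\overline x)\le0$. Then*

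$$\operatorname{sur}F(\overline x|\mathbf 0)=\begin{cases}d(0,\partial\Phi(\overline x)),&\text{if }\Phi(\overline x)=0;\\ \infty,&\text{if }\Phi(\overline x)<0.\end{cases}$$

*In the first case the distance is attained if $\partial\Phi(\overline x)\ne\emptyset$, and*

$$\operatorname{lip}\mathcal S(\mathbf 0|\overline x)=\sup\{\|x^*\|^{-1}:\ x^*\in\partial\Phi(\overline x)\}.$$

*In the second case $\operatorname{lip}\mathcal S(\mathbf 0|\overline x)=0$.*

*Proof.* We may assume that $\overline x=0$. We claim that for every real $r\ge0$

$$\operatorname{sur}F(0|\mathbf 0)>r\quad\Longleftrightarrow\quad\Phi(z)<-r\|z\|\ \text{ for some }z\in X. \tag{4}$$

If some $r'>r$ is admissible, then for small $s>0$ there is a $z\in B(0,s)$ with $-r's\mathbf 1\in F(z)$. Hence $\Phi(z)\le-r's<-r\|z\|$.

Conversely, let $\Phi(z)<-r\|z\|$. Choose $r'>r$ and $\varepsilon>0$ with $\Phi(z)+\varepsilon\le-r'(\|z\|+\varepsilon)$. Given $p\in F(x)$ with $\|x\|,\|p\|\le\varepsilon$ and $s\in(0,\varepsilon)$, put

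$$\lambda=\frac{s}{\|z\|+\varepsilon}\in(0,1),\qquad u=(1-\lambda)x+\lambda z.$$

Then $\|u-x\|\le s$, and for every $t$

$$\varphi_t(u)\le(1-\lambda)p_t+\lambda\Phi(z)\le p_t+\lambda(\Phi(z)+\varepsilon)\le p_t-r's.$$

Thus $B(p,r's)\subset F(u)$, so $r'$ is admissible. This proves (4).

If $\Phi(0)<0$, then (4) with $z=0$ shows that the rate is infinite. Let $\Phi(0)=0$. By (4), the rate is at most $r$ if and only if $\Phi\ge-r\|\cdot\|$. It remains to check that this holds if and only if $\partial\Phi(0)$ contains an element of norm at most $r$, which gives both the formula and the attainment.

The "if" part is clear. For the other, separate $\operatorname{epi}\Phi$ from the open convex cone $U=\{(x,\xi):\ \xi<-r\|x\|\}$. The origin lies in $\operatorname{epi}\Phi$ and in the closure of $U$, so the separating functional is nonnegative on $\operatorname{epi}\Phi$ and negative on $U$. As $(0,-1)\in U$, we can scale it to the form $\xi-\langle x^*,x\rangle$. Then $-r\|x\|\le\langle x^*,x\rangle\le\Phi(x)$ for all $x$, that is, $\|x^*\|\le r$ and $x^*\in\partial\Phi(0)$. □

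## 4. Equality and inequality constraints.

We return to the full system (1). This section does not depend on the previous one.

For $\varepsilon\ge0$ let $M_\varepsilon$ be the set of triples $(x^*,\alpha,y^*)\in X^*\times\mathbb R\times Y^*$ such that

$$\alpha\ge0,\qquad\alpha+\|y^*\|=1,\qquad\langle x^*,x-\overline x\rangle\le\alpha\Phi(x)+\varepsilon\quad\forall x\in\operatorname{dom}\Phi, \tag{5}$$

and let

$$m(\varepsilon)=\inf\{\|x^*+A^*y^*\|:\ (x^*,\alpha,y^*)\in M_\varepsilon\}.$$

The function $m$ is nonincreasing, so

$$\mu:=\lim_{\varepsilon\downarrow0}m(\varepsilon)=\sup_{\varepsilon>0}m(\varepsilon)\le m(0).$$

**Theorem 2**. *Let $X$ and $Y$ be Banach spaces, $A\colon X\to Y$ a bounded linear operator, and $(\varphi_t)_{t\in T}$ a nonempty family of proper convex lower semicontinuous functions on $X$. If $\Phi(\overline x)\le0$ and $A\overline x=\overline y$, then*

$$\operatorname{sur}G(\overline x|(\mathbf 0,\overline y))=\lim_{\varepsilon\downarrow0}m(\varepsilon).$$

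*If in addition $\dim Y<\infty$, the limit equals $m(0)$.*

*Proof.* We may assume that $\overline x=0$ and $\overline y=0$. Denote the rate of surjection by $\sigma$.

*The inequality $\sigma\le\mu$.* Let $r$ be admissible, and fix an $s>0$ with $B((\mathbf 0,0),rs)\subset G(B(0,s))$. For every $v\in Y$ with $\|v\|\le1$, the pair $(-rs\mathbf 1,-rsv)$ lies in this ball. So there is an $x\in B(0,s)$ with $\Phi(x)\le-rs$ and $Ax=-rsv$. For $(x^*,\alpha,y^*)\in M_\varepsilon$ we get

$$-s\|x^*+A^*y^*\|\le\langle x^*,x\rangle+\langle y^*,Ax\rangle\le\varepsilon-rs(\alpha+\langle y^*,v\rangle).$$

The infimum of the right-hand side over $v$ is $\varepsilon-rs$. Hence $m(\varepsilon)\ge r-\varepsilon/s$, and $\mu\ge r$.

*The inequality $\mu\le\sigma$.* Let $\sigma<r<\infty$ and $\delta>0$. Since $r$ is not admissible, (2) fails for $\varepsilon=\delta$. So there are $x_0\in B(0,\delta)$, a pair $(p^0,y^0)\in G(x_0)$ of norm at most $\delta$, an $s\in(0,\delta)$, and a pair $(p,y)$ within $rs$ of $(p^0,y^0)$, such that (1) has no solution in $B(x_0,s)$. Note that $\|(p,y)\|\le(1+r)\delta$. Put

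$$\psi(x)=\sup_{t\in T}(\varphi_t(x)-p_t),\qquad f(x)=\max\{\psi(x),\|Ax-y\|\}.$$

The function $f$ is nonnegative and lower semicontinuous, its zeros are the solutions of (1), and $f(x_0)\le rs$. Ekeland's principle gives a $u\in B(x_0,s)$ satisfying (3), with $\rho:=f(u)$ finite. We have $\|u\|\le2\delta$, and $\rho>0$ because $u$ is not a solution.

Give $X\times\mathbb R\times Y$ the norm $\|(h,\xi,v)\|=r\|h\|+\max\{|\xi|,\|v\|\}$. By (3), every point of the convex set

$$C=\{(u-x,\ \xi,\ Ax-y):\ x\in X,\ \xi\in\mathbb R,\ \xi\ge\psi(x)\}$$

has norm at least $\rho$. The separation theorem yields $(u^*,\alpha,y^*)$ with $\|u^*\|\le r$ and $|\alpha|+\|y^*\|\le1$ such that

$$\langle u^*,u-x\rangle+\alpha\xi+\langle y^*,Ax-y\rangle\ge\rho\qquad\text{whenever }\xi\ge\psi(x). \tag{6}$$

We make three substitutions in (6). Taking $x=u$ and $\xi\to\infty$ gives $\alpha\ge0$. Taking $x=u$ and $\xi=\rho$ gives $(\alpha+\|y^*\|)\rho\ge\rho$, so that $\alpha+\|y^*\|=1$. Taking $x\in\operatorname{dom}\Phi$ and $\xi=\Phi(x)+\|p\|$ gives, for $x^*=u^*-A^*y^*$,

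$$\langle x^*,x\rangle\le\alpha\Phi(x)+\alpha\|p\|+\|y^*\|\|y\|+r\|u\|\le\alpha\Phi(x)+(1+3r)\delta.$$

Thus $(x^*,\alpha,y^*)\in M_{(1+3r)\delta}$, and $m((1+3r)\delta)\le\|u^*\|\le r$. As $\delta>0$ and $r>\sigma$ were arbitrary, $\mu\le\sigma$.

*The case $\dim Y<\infty$.* Let $\mu<r<\infty$. The sets

$$\{(x^*,\alpha,y^*)\in M_\varepsilon:\ \|x^*+A^*y^*\|\le r\},\qquad\varepsilon>0,$$

are nonempty, nested and bounded. They are weak$^*$ closed, because the norm of the finite dimensional space $Y^*$ is weak$^*$ continuous. By the Banach–Alaoglu theorem they have a common point. It belongs to $M_0$, so $m(0)\le r$. Hence $m(0)=\mu$. □

To pass to the formulation of [8], set

$$\Omega(\overline x)=\{(\alpha,y^*)\in\mathbb R\times Y^*:\ \alpha\ge0,\ \alpha\Phi(\overline x)=0,\ \alpha+\|y^*\|=1\},$$

$$\nu(\varepsilon)=\inf\{\|x^*+A^*y^*\|:\ x^*\in\partial_\varepsilon(\alpha\Phi)(\overline x),\ (\alpha,y^*)\in\Omega(\overline x)\}.$$

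The upper and lower estimates stated in [8] are $\nu(0)$ and $\lim_{\varepsilon\downarrow0}\nu(\varepsilon)$, respectively.

**Theorem 3** (cf. [8, Theorem 16]). *Under the assumptions of Theorem 2, with $Y$ an arbitrary Banach space, the following hold:*

*(a)* $\operatorname{sur}G(\overline x|(\mathbf 0,\overline y))\le\nu(0)$;

*(b) if $\Phi(\overline x)=0$, then* $\operatorname{sur}G(\overline x|(\mathbf 0,\overline y))=\lim_{\varepsilon\downarrow0}\nu(\varepsilon)$;

*(c) if $\dim Y<\infty$, then* $\operatorname{sur}G(\overline x|(\mathbf 0,\overline y))=\lim_{\varepsilon\downarrow0}\nu(\varepsilon)=\nu(0)$.

*Proof.* The triples in the definition of $\nu(\varepsilon)$ are exactly the elements of $M_\varepsilon$ with $\alpha\Phi(\overline x)=0$. This extra condition is automatic if $\varepsilon=0$, as we see by putting $x=\overline x$ in (5). Therefore

$$m(\varepsilon)\le\nu(\varepsilon)\le\nu(0)=m(0),$$

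and Theorem 2 gives (a) and (c). The extra condition is also automatic if $\Phi(\overline x)=0$. Then $\nu=m$, which gives (b). □

In the remaining case, $\Phi(\overline x)<0$ and $\dim Y=\infty$, condition (5) forces $\alpha$ to be small but not to vanish. The next example shows that the difference matters: the inequality $\operatorname{sur}G(\overline x|(\mathbf 0,\overline y))\ge\lim_{\varepsilon\downarrow0}\nu(\varepsilon)$ can fail.

**Example 4**. Let $X=\ell_2\times\ell_2$ with the Hilbert norm, $Y=\ell_2$, $T=\{1,2,\dots\}$ and $\kappa\ge0$. Put

$$\varphi_n(a,b)=n|a_n|-1,\qquad A(a,b)=a+\kappa b,\qquad\overline x=0,\quad\overline y=0.$$

The functions $\varphi_n$ are convex, continuous and bounded below by $-1$, so all the assumptions of [8, Theorem 16] hold. Since $\Phi(0)=-1$, every element of $\Omega(0)$ has $\alpha=0$. The domain of $\Phi$ is a dense linear subspace, so $\partial_\varepsilon(0\cdot\Phi)(0)=\{0\}$. Therefore

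$$\nu(\varepsilon)=\inf_{\|y^*\|=1}\|A^*y^*\|=\sqrt{1+\kappa^2},\qquad\forall\varepsilon\ge0.$$

Now let $r$ be admissible, fix a sufficiently small $s>0$, and let $e_n$ be the $n$-th unit vector. For each $n$ there is a point $(a,b)\in B(0,s)$ with $\Phi(a,b)\le0$ and $a+\kappa b=rse_n$. The $n$-th coordinate gives $rs\le1/n+\kappa s$. Letting $n\to\infty$, we conclude that

$$\operatorname{sur}G(0|(\mathbf 0,0))\le\kappa<\sqrt{1+\kappa^2}.$$

If $\kappa>0$, the point $(0,y/\kappa)$ solves (1) whenever $\|p\|\le1$. So the failure persists when the nominal parameter is interior to the range of $G$. Since $m(0)=\nu(0)$, the example also shows that the assumption $\dim Y<\infty$ cannot be dropped from the last assertion of Theorem 2.

**Remark 5**. No such failure occurs if $\Phi(\overline x)<0$ and $\Phi$ is continuous at $\overline x$. Let $c=\inf_{\|y^*\|=1}\|A^*y^*\|$, and choose $\delta>0$ with $\Phi\le0$ on $B(\overline x,\delta)$. Then (5) implies $\alpha\le\varepsilon/|\Phi(\overline x)|$ and $\|x^*\|\le\varepsilon/\delta$, so $\mu\ge c$. The triples $(0,0,y^*)$ with $\|y^*\|=1$ show that $m(0)\le c$. Hence the equalities in (c) hold for any $Y$, with common value $c$.

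This also covers the case $T=\emptyset$ allowed in [8, Remark 17], where both estimates equal $c$. Indeed, adding a single inequality with $\varphi\equiv-1$ does not change the rate of surjection, since it holds at every $x$ for all small right-hand sides.
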